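# Mixed State Quantum Data Compression: Rate Region and Strong Converse in Infinite Dimension, Error Exponents in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum source is a state $\rho^{AR}$ whose part $A$ has to be transmitted so that its correlations with the reference $R$ survive. For finite-dimensional sources, Baghali Khanian and Winter found the region of achievable qubit and ebit rates, and Kuroiwa proved an exponential strong converse. We extend both results to every state on separable Hilbert spaces, with no assumption on energy or entropy. For finite-dimensional sources we then ask how fast the error can vanish inside the region. For the trace distance per letter, we find the optimal exponent for every source and every rate pair, as a single-letter formula. For the block infidelity, the same formula is exact under an algebraic condition, which holds for almost all sources, all qubit sources and all pure state ensembles. Without that condition, the block exponent lies between the formula and twice the formula, and the factor two cannot be reduced.

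## I. Which sources can be compressed, and how reliably?

What a compression scheme has to preserve depends on the reference system. If the reference purifies the source, or holds the label of a pure signal state, the cost is the von Neumann entropy [1]. If it holds the label of a mixed signal state, part of the source may be redundant. Koashi and Imoto identified that part and showed that the cost is the entropy of the rest [2, 3].

Baghali Khanian and Winter [4] treated an arbitrary finite-dimensional state $\rho^{AR}$. They showed that the achievable qubit and ebit rates are determined by the entropies of its classical and quantum parts. They left open whether a strong converse holds, and how the source is related to a "clean" source whose reference copies the classical part and purifies the quantum part. After partial results in [5], Kuroiwa [6] proved an exponential strong converse for the whole region, again in finite dimension.

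These results do not cover bosonic modes or countable alphabets. The Koashi–Imoto decomposition exists in infinite dimension [7, 8], and state merging of pure states has been studied there [9]. However, the decomposition is discontinuous in the state, so one cannot simply truncate the source and pass to the limit. Our first result, Theorem 2, is the rate region with an exponential strong converse for all sources on separable Hilbert spaces.

The rate region also does not say how small the error can be made. Hayashi [10] found the optimal error exponent for unassisted compression of pure state ensembles, and Li and Yao [11] studied entanglement-assisted exponents with a purifying reference. Our second result, Theorem 5, treats finite-dimensional mixed sources at all rate pairs. It gives the exact exponent of the trace distance per letter for every source. It gives the exact exponent of the block infidelity for a class that contains almost every source, and bounds within a sharp factor of two for the others.

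Both converses compare the source with its clean version. The overlap used for this comparison, and the plan of bounding first the fidelity by overlaps and then the overlaps by dimensions, are due to Kuroiwa [6]. We add an operator inequality that survives in infinite dimension, a dimension bound accurate on exponentially rare events, and an argument that conditions the decoder's output on such an event.

Sec. II defines the task. Sec. III states the theorems and constructs the codes. Sec. IV derives the converses from Lemma 9, which is proved in Sec. V. Sec. VI discusses what remains open.

**Notation.** Hilbert spaces are separable, states are density operators, and channels are completely positive trace preserving maps on the trace class. We omit identity maps on other systems. Logarithms are binary, $\exp$ has base $e$, and $h$ is the binary entropy. We write $S$ for the entropy, $D$ for the relative entropy, and $F(\rho,\xi)=\|\sqrt\rho\sqrt\xi\|_1$ for the fidelity. Standard facts about types can be found in [12].

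## II. The compression task

A code of block length $n$ consists of a maximally entangled state of finite Schmidt rank $K$ on $A_0B_0$, an encoder $A^nA_0\to M$ with $|M|<\infty$, and a decoder $\mathcal D:MB_0\to\hat A^n$. It implements a channel $\Lambda:A^n\to\hat A^n$. With $\xi^{\hat A^nR^n}=\Lambda((\rho^{AR})^{\otimes n})$, its *block error* and its *error per letter* are

$$
\epsilon=1-F\big((\rho^{AR})^{\otimes n},\xi^{\hat A^nR^n}\big),\qquad
\bar\epsilon=\frac1{2n}\sum_{i=1}^n\big\|\xi^{\hat A_iR_i}-\rho^{AR}\big\|_1\le\sqrt{2\epsilon}. \tag{1}
$$

The first is the criterion of [4, 6]. Blind compression under a per-letter criterion was studied in [13].

A sequence of codes *has rates* $(E,Q)\in[0,\infty)^2$ if $\log K\le nE+o(n)$ and $\log|M|\le nQ+o(n)$. The pair is *achievable* if some such sequence has $\epsilon_n\to0$. The optimal error exponents are

$$
\Gamma_{\rm block}(E,Q)=\sup\liminf_{n\to\infty}\frac{-\log\epsilon_n}{n},\qquad
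\Gamma_{\rm letter}(E,Q)=\sup\liminf_{n\to\infty}\frac{-\log\bar\epsilon_n}{n},
$$

where the suprema run over sequences with rates $(E,Q)$.

Two sources are *equivalent* if each is obtained from the other by a channel on the system to be compressed. Applying these channels letter by letter converts codes without increasing either error or either resource. All our questions therefore have the same answers for equivalent sources.

## III. The qubit-ebit rate region and its exponents

We may restrict $A$ to the support of $\rho:=\rho^A$. For a bounded operator $Y$ on $R$, put $\rho_Y=\operatorname{Tr}_R[\rho^{AR}(1\otimes Y)]$. Since $0\le Y\le1$ implies $0\le\rho_Y\le\rho$, there is a unique bounded $w_Y$ with

$$\rho_Y=\sqrt\rho\,w_Y\sqrt\rho .$$

Let $\mathcal S$ be the space of all $w_Y$. Let $\mathfrak A$ be the von Neumann algebra generated by the operators $\rho^{iu}w\rho^{-iu}$, for $w\in\mathcal S$ and $u\in\mathbb R$.

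**Theorem 1** (Koashi–Imoto decomposition [3, 14, 7, 8]). *There is a finite or countable decomposition $A=\bigoplus_jN_j\otimes Q_j$ such that*

$$
\mathfrak A=\bigoplus_j1_{N_j}\otimes\mathcal B(Q_j),\qquad
\rho^{AR}=\bigoplus_jp_j\,\omega_j^{N_j}\otimes\rho_j^{Q_jR},
$$

*with probabilities $p_j>0$ and states $\omega_j$, $\rho_j^{Q_jR}$.*

We recall how this formulation arises. The algebra $\mathfrak A$ is invariant under the modular group of $\rho$, so it is the range of a normal conditional expectation preserving $\rho$ [15]. The range of a normal conditional expectation on $\mathcal B(A)$ is a direct sum as above, and the expectation averages each $N_j$ in a state $\omega_j$; see [8, Sec. 3.3]. Hence $\rho=\bigoplus_jp_j\omega_j\otimes\rho_j$. As $w_Y\in\mathfrak A$, every $\rho_Y$ has the same factors $\omega_j$, which gives the form of $\rho^{AR}$.

Discarding the systems $N_j$ gives an equivalent source. **From now on $\rho^{AR}$ denotes this reduced source.** Thus $A=\bigoplus_jQ_j$, $\rho=\bigoplus_jp_j\rho_j$, and $\mathfrak A$ consists of all bounded block diagonal operators. Let $P_j$ project onto $Q_j$.

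For a block diagonal state $\sigma=\bigoplus_jq_j\sigma_j$, write $S(C)_\sigma=-\sum_jq_j\log q_j$ and $S(Q|C)_\sigma=\sum_jq_jS(\sigma_j)$. Either may be infinite. Define

$$
\begin{aligned}
f_k(\sigma)&=\tfrac1kS(C)_\sigma+S(Q|C)_\sigma\qquad(k=1,2),\\
\mathcal R(\sigma)&=\{(E,Q)\in[0,\infty)^2:\ Q+E\ge f_1(\sigma),\ Q\ge f_2(\sigma)\}.
\end{aligned}
$$

**Theorem 2.** *For every source on separable Hilbert spaces, the pair $(E,Q)$ is achievable if and only if*

$$
Q\ge\tfrac12S(C)_\rho+S(Q|C)_\rho,\qquad Q+E\ge S(C)_\rho+S(Q|C)_\rho .
$$

*If either inequality fails, there is $\gamma>0$ such that every sequence of codes with rates $(E,Q)$ has fidelity at most $2^{-\gamma n}$ for all large $n$. If the first fails, this remains true for arbitrary shared states on $A_0B_0$, independent of the source.*

**Remark 3.** In finite dimension these are the theorems of [4] and [6]. If $f_1(\rho)=\infty$, the fidelity decays exponentially at every finite qubit rate.

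As an example, take a two-mode Gaussian state with invertible cross-covariance block. Heterodyning $R$ prepares all displacements of a fixed Gaussian state on $A$. These span a dense subspace of the trace class, because a Gaussian characteristic function has no zeros [16]. So there is one block and no redundant part. The threshold is $Q=S(\rho^A)$, with or without entanglement, however weak the correlation is.

**Definition 4.** For finite-dimensional $A$, let

$$
\Gamma(E,Q)=\inf\{D(\sigma\|\rho):\ \sigma\text{ block diagonal},\ (E,Q)\notin\mathcal R(\sigma)\}, \tag{2}
$$

with $\inf\emptyset=\infty$. The source is *balanced* if every channel $\mathcal T$ on $A$ with $\mathcal T^\dagger(w)=w$ for all $w\in\mathcal S$ satisfies $\mathcal T(P_j)=P_j$ for all $j$.

**Theorem 5.** *Let $A$ be finite-dimensional. At every rate pair:*

1. *$\Gamma_{\rm letter}=\Gamma$.*
2. *$\Gamma\le\Gamma_{\rm block}\le2\Gamma$.*
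3. *If the source is balanced, then $\Gamma_{\rm block}=\Gamma$.*

*No constant smaller than $2$ makes point 2 true for all sources and rates.*

**Remark 6.** For $s\ge0$, put $\beta=1/(1+s)$ and $\|\rho_j\|_\beta=(\operatorname{Tr}\rho_j^\beta)^{1/\beta}$. The Gibbs variational principle, applied first to each $\sigma_j$ and then to $q$, gives

$$
\phi_k(s):=\max_\sigma\big[sf_k(\sigma)-D(\sigma\|\rho)\big]
=\Big(1+\frac sk\Big)\log\sum_j\big(p_j\|\rho_j\|_\beta\big)^{\frac{k}{k+s}}. \tag{3}
$$

The unique maximizer among block diagonal states is

$$
\sigma_{k,s}=\bigoplus_jq_j\frac{\rho_j^\beta}{\operatorname{Tr}\rho_j^\beta},\qquad
q_j\propto\big(p_j\|\rho_j\|_\beta\big)^{\frac k{k+s}}. \tag{4}
$$

Put $x_1=Q+E$ and $x_2=Q$. If $x_k\ne\max f_k$ for both $k$, Lagrange duality gives

$$\Gamma(E,Q)=\min_{k=1,2}\ \sup_{s\ge0}\,[sx_k-\phi_k(s)].$$

At every rate pair, the infimum in (2) may be restricted to the states (4). Indeed, suppose $f_k(\sigma)>x_k$. If $f_k(\rho)>x_k$, take $s=0$. Otherwise, note that $f_k(\sigma_{k,s})$ is continuous in $s$, starts at $f_k(\rho)$, and tends to $\max f_k$ because $D(\cdot\|\rho)$ is bounded. So some $s$ has $x_k<f_k(\sigma_{k,s})\le f_k(\sigma)$. Maximality in (3) then gives $D(\sigma_{k,s}\|\rho)\le D(\sigma\|\rho)$.

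**Remark 7.** The following finite-dimensional sources are balanced. We write $V_l$ for the Kraus operators of a channel $\mathcal T$ as in Definition 4.

(a) *Sources for which $\mathcal S$ has no nontrivial invariant subspace.* By Arveson's boundary theorem [17], a unital completely positive map fixing an irreducible set of matrices is the identity.

For fixed finite $|A|$ and $|R|\ge2$, this covers almost every state. Reducibility of $\mathcal S$ is the vanishing of real-analytic functions on the connected set of full-rank states. These do not vanish identically: take $\rho^{AR}\propto1+B_1\otimes Y_1+B_2\otimes Y_2$, where $Y_1,Y_2$ are independent traceless Hermitian matrices and $B_1,B_2$ is a small irreducible Hermitian pair.

(b) *Sources for which $\mathcal S$ is an algebra with abelian commutant.* For $w\in\mathcal S$, the map $\mathcal T^\dagger$ fixes $w$, $w^\dagger$ and $w^\dagger w$, so $\sum_l[w,V_l]^\dagger[w,V_l]=0$. Thus all $V_l$, $V_l^\dagger$ and $P_j$ lie in the commutant, and $\mathcal T(P_j)=P_j$. This includes the case $\mathcal S=\mathfrak A$, for any block structure. Together with (a), it covers all sources with $|A|\le2$.

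(c) *Pure state ensembles.* Here the operators $w_y=|v_y\rangle\langle v_y|$ sum to $1$, and each lies in one block. Invariance gives $V_l^\dagger v_y=c_{ly}v_y$ with unit vectors $c_y=(c_{ly})_l$. Hence

$$\sum_{y,y'}\langle c_y,c_{y'}\rangle|\langle v_y|v_{y'}\rangle|^2=\sum_l\operatorname{Tr}V_lV_l^\dagger=|A|=\sum_{y,y'}|\langle v_y|v_{y'}\rangle|^2 .$$

So $c_y=c_{y'}$ whenever $\langle v_y|v_{y'}\rangle\neq0$. It follows that $V_lv_y=\bar c_{ly}v_y$. Then $\mathcal T$ fixes every $w_y$, and hence every $P_j$. At $E=0$ this recovers the exponent of [10].

*Proof of Theorems 2 and 5 (achievability).* Choose an eigenbasis $|x\rangle=|j,a\rangle\in Q_j$ of $\rho$, with eigenvalues $p(x)=p_j\lambda_{a|j}$. We use the same symbols for strings of length $n$ and their product probabilities. Put

$$\ell_k(x)=-\log\big(p_j\lambda_{a|j}^k\big).$$

Under $p$, this is a sum of $n$ independent nonnegative terms, each of mean $kf_k(\rho)$.

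*A code for a finite set.* Let $T$ be a finite nonempty set of strings, with projector $P_T$, and put $\delta=1-p(T)$. Let $d_j=|\{a:(j,a)\in T\}|$ and $L_k=\sum_jd_j^k$. The encoder measures $\{P_T,1-P_T\}$ and, on failure, substitutes a fixed string of $T$. It then measures $j$ and sends both $j$ and the remaining $d_j$-dimensional system without error, as follows.

Take $K=2^{\lceil nE\rceil}$. For integers $t\ge0$, let $m_t$ count the $j$ with $2^{t-1}<d_j\le2^t$. If $m_t>0$, let $u_t$ be the least power of two not below $\max\{\sqrt{m_t},m_t/K\}$. By dense coding [18], a system of dimension $u_t$ carries $u_t\min\{u_t,K\}\ge m_t$ messages. So $M=\bigoplus_t\mathbb C^{2^t}\otimes\mathbb C^{u_t}$ suffices. Since $m_t2^t\le2L_1$ and $m_t4^t\le4L_2$,

$$|M|\le4(2+\log L_1)\max\{\sqrt{L_2},\,L_1/K\}. \tag{5}$$

The output is $P_T(\rho^{AR})^{\otimes n}P_T$ plus a positive operator of trace $\delta$. Therefore $\epsilon\le\delta$.

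*The rate region.* Let $(E,Q)\in\mathcal R(\rho)$, so that the entropies are finite. Let $T$ consist of the strings with $\ell_k\le n(kf_k(\rho)+\eta_n)$ for $k=1,2$. By the law of large numbers, $\delta\to0$ if $\eta_n\to0$ slowly enough. Normalization of $p$ and of $\lambda_{\cdot|j}$ gives

$$L_1\le2^{n(f_1(\rho)+\eta_n)},\qquad d_j^2\le p_j2^{n(2f_2(\rho)+\eta_n)}.$$

By (5), these codes have rates $(E,Q)$.

*The exponents.* Let $A$ be finite-dimensional, and regard types as diagonal states. Let $T$ consist of the strings whose type $\sigma$ satisfies $(E,Q)\in\mathcal R(\sigma)$; it contains the constant strings. A type class consists of $m$ strings $j$, each with $d$ strings $a$, where

$$m=2^{nS(C)_\sigma+O(\log n)},\qquad d=2^{nS(Q|C)_\sigma+O(\log n)}. \tag{6}$$

Its probability is $2^{-nD(\sigma\|\rho)+O(\log n)}$. There are polynomially many types, so $L_1\le2^{n(Q+E)+o(n)}$, $L_2\le2^{2nQ+o(n)}$ and $\delta\le2^{-n\Gamma+o(n)}$. This proves $\Gamma_{\rm block}\ge\Gamma$.

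For the error per letter, the coherence between $T$ and its complement must also be bounded. Let $O$ act on $A_iR_i$, with $\|O\|\le1$. Let $P'$ project onto the strings that agree outside position $i$ with some string not in $T$. Then $O(1-P_T)=P'O(1-P_T)$ and $\operatorname{Tr}\rho^{\otimes n}P'\le\delta/p_{\min}$, where $p_{\min}$ is the least eigenvalue of $\rho$. By Cauchy–Schwarz,

$$\big|\operatorname{Tr}(\rho^{AR})^{\otimes n}P_TO(1-P_T)\big|\le\delta/\sqrt{p_{\min}} .$$

Hence $\bar\epsilon\le(1+p_{\min}^{-1/2})\delta$, and $\Gamma_{\rm letter}\ge\Gamma$.

*The factor two.* Consider the classical source

$$r_\theta(x,y)=p_x\frac{1+\theta xy}{2},\qquad x\in\{0,\pm1\},\quad y\in\{\pm1\},$$

with reference $y$, where $0<p_0<1/3$ and $p_{\pm1}=(1-p_0)/2$. For $0<\theta<1$ it is reduced, with three one-dimensional blocks. Take $E=0$ and $Q=h(\alpha)+1-\alpha$, with $p_0<\alpha<1/3$. Symmetrizing over $\pm1$ in (2) gives

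$$\Gamma=D\big((\alpha,1-\alpha)\,\|\,(p_0,1-p_0)\big)>0,$$

independently of $\theta$. Let $T$ be the set of strings with at most $\alpha n$ zeros. Then $|T|\le(n+1)2^{nQ}$ and $\delta=1-p(T)\le2^{-n\Gamma}$.

The encoder sends its string if it lies in $T$, and otherwise a fresh sample from $p(\cdot|T)$. With probability $1-\delta$, the decoder outputs the message. With probability $\delta$, it draws a number $z$ from the law of the number of zeros under $p(\cdot|T^c)$. It then sets uniformly chosen nonzero letters to zero until there are $z$ zeros.

Erasing a uniform sign $x_i$ leaves $y_i$ uniform, which is its correct law given $x_i=0$. So the decoder maps $r_\theta^{\otimes n}(\cdot|T)$ exactly to $r_\theta^{\otimes n}$, and this also holds at $\theta=0$. Given $T^c$, the reference string is uniform. The message and the reference therefore have joint law $(1-\delta)r_\theta^{\otimes n}(\cdot|T)+\delta r_0^{\otimes n}(\cdot|T)$, and the output is

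$$\xi=(1-\delta)r_\theta^{\otimes n}+\delta r_0^{\otimes n}.$$

Consequently

$$\epsilon\le\sum\frac{(\xi-r_\theta^{\otimes n})^2}{r_\theta^{\otimes n}}\le\delta^2\Big(\sum_{x,y}\frac{r_0(x,y)^2}{r_\theta(x,y)}\Big)^n\le\delta^2(1-\theta^2)^{-n}.$$

Thus $\Gamma_{\rm block}\ge2\Gamma+\log(1-\theta^2)$, which tends to $2\Gamma$ as $\theta\to0$. ∎

## IV. Converse

Let $A'$ be a copy of $A$, and put

$$|\psi_j\rangle=\sum_a\sqrt{\lambda_{a|j}}\,|j,a\rangle^A|j,a\rangle^{A'},\qquad|\psi\rangle=\sum_j\sqrt{p_j}\,|\psi_j\rangle .$$

Since $\psi$ purifies $\rho$, there is a channel $\mathcal W:A'\to R$ with $\mathcal W(\psi)=\rho^{AR}$. Its adjoint is $\mathcal W^\dagger(Y)=w_Y^{\mathsf T}$.

**Definition 8.** The *clean source* and its support projector are

$$\Omega^{AA'}=\sum_jp_j|\psi_j\rangle\langle\psi_j|,\qquad\Pi=\sum_j|\psi_j\rangle\langle\psi_j| .$$

For a channel $\Lambda$ on $A^n$, put $\xi=\xi^{\hat A^nA'^n}=\Lambda(\Omega^{\otimes n})$, and define

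$$g(\Lambda)=\operatorname{Tr}\xi\,\Pi^{\otimes n},\qquad\Delta_n=\sum_{i=1}^n(1-\Pi_i).$$

The state $\Omega$ is the clean source of [4], up to an isometry on the reference, and $g$ is the unperturbed KI overlap of [6]. The observable $\Delta_n$ counts damaged letters. Since the $w_Y$ are block diagonal, $\mathcal W(\Omega)=\rho^{AR}$, and hence $\mathcal W^{\otimes n}(\xi)=\xi^{\hat A^nR^n}$.

**Lemma 9.**

1. *Let $T$ be a set of strings, $J_T$ the set of $j$ occurring in it, and $\mu_k=\sup_{x\in T}2^{-\ell_k(x)}$. Every code satisfies*
$$g(\Lambda)\le1-p(T)+\min\Big\{\sqrt{p(T)\mu_1|M|K},\ |M|\sqrt{p(J_T)\mu_2}\Big\}.$$
*The bound given by the second entry holds for any shared state.*

2. *If a state $\tau^{AA'}$ satisfies $\tau^{A'}=\rho$ and $\mathcal W(\tau)=\rho^{AR}$, then $\operatorname{Tr}\tau\Pi=1$.*

3. *For every $\eta>0$ there is $s_0>0$ such that, for $0<s\le s_0$, all $n$ and all channels $\Lambda$ on $A^n$,*
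$$(1-\epsilon)^4\le\exp(-\eta sn)+\exp(3\eta sn)\Pr\nolimits_\xi\{\Delta_n\le2\eta n\}.$$

4. *If $A$ is finite-dimensional, there is a constant $c$, depending only on the source, such that for all $n$ and all channels $\Lambda$ on $A^n$,*
$$1-g(\Lambda)\le c\min\{n\bar\epsilon,\sqrt{n\epsilon}\}.$$

The proof is in Sec. V. Points 1 and 3 play the roles of Lemmas 7 and 5 of [6], and together give the strong converse. Point 1 on a single type class, combined with point 4, gives the exponent per letter. Point 2, applied to a tilted source, gives the block exponent.

*Proof of Theorem 2 (converse).* Let $(E,Q)\notin\mathcal R(\rho)$, and put $b_1=Q+E$ and $b_2=2Q$. Choose $k$ and a finite $b$ with $b_k<b<kf_k(\rho)$, taking $k=2$ whenever possible.

For strings of length $m$, let $T=\{\ell_k\ge mb\}$. The single-letter variable $\ell_k$ is nonnegative, so some bounded truncation of it has mean greater than $b$. Hoeffding's inequality gives $1-p(T)\le2^{-\alpha m}$ for some $\alpha>0$. By point 1 of the lemma, a code for $m$ letters that uses the resources of our $n$-th code has

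$$g\le2^{-\alpha m}+2^{(nb_k-mb)/2+o(n)}.$$

Put $m=n-\lfloor2\eta n\rfloor$. There are $\eta_0\in(0,1/4)$ and $\gamma_0>0$ such that this bound is at most $2^{-\gamma_0n}$ for $\eta\le\eta_0$ and large $n$.

For a set $I$ of $m$ positions, $\operatorname{Tr}\xi\prod_{i\in I}\Pi_i$ is the overlap of such a code: the encoder prepares the other inputs in the state $\rho$, and the decoder discards the other outputs. The $\Pi_i$ commute, so the union bound gives

$$\Pr\nolimits_\xi\{\Delta_n\le2\eta n\}\le\binom nm2^{-\gamma_0n}\le2^{n(h(2\eta)-\gamma_0)}.$$

Choose $0<\eta\le\eta_0$ with $h(2\eta)\le\gamma_0/2$, and then $0<s\le s_0$ with $\exp(3\eta s)\le2^{\gamma_0/4}$. Point 3 yields

$$(1-\epsilon_n)^4\le\exp(-\eta sn)+2^{-\gamma_0n/4}.$$

This is the claimed exponential decay. For $k=2$, no property of the shared state was used. ∎

*Proof of Theorem 5, points 1 and 2 (converse).* Dephasing $\sigma$ in the basis $|x\rangle$ does not decrease $f_k$ or increase $D(\sigma\|\rho)$. It therefore suffices to consider diagonal $\sigma$ in (2). Fix one with $(E,Q)\notin\mathcal R(\sigma)$, and let $T$ be type classes whose types converge to $\sigma$.

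With $m,d$ as in (6), we have $\mu_1=p(T)/(md)$ and $p(J_T)\mu_2=p(T)^2/(md^2)$. Points 4 and 1 of the lemma give

$$
cn\bar\epsilon_n\ge1-g\ge p(T)\left(1-\min\left\{\sqrt{\frac{|M|K}{md}},\ \frac{|M|}{d\sqrt m}\right\}\right).
$$

The minimum tends to zero because $(E,Q)\notin\mathcal R(\sigma)$. Also $p(T)=2^{-nD(\sigma\|\rho)+o(n)}$. Hence $\Gamma_{\rm letter}\le\Gamma$, and (1) gives $\Gamma_{\rm block}\le2\Gamma$. ∎

*Proof of Theorem 5, point 3 (converse).* Let $\sigma=\sigma_{k,s}=\bigoplus_jq_j\sigma_j$ be one of the states (4), and put $D_*=D(\sigma\|\rho)$. Suppose that a sequence of codes with rates $(E,Q)$ has block error exponent greater than $D_*$. We show that $(E,Q)\in\mathcal R(\sigma)$. By Remark 6, this implies $\Gamma_{\rm block}\le\Gamma$.

*The tilted source.* Put $B=\sigma^{1/2}\rho^{-1/2}$ and $\sigma^{AR}=B\rho^{AR}B$. This source has the same operators $w_Y$ and the same channel $\mathcal W$ as $\rho^{AR}$. It also has the same algebra $\mathfrak A$, because $\sigma^{iu}w\sigma^{-iu}=\rho^{i\beta u}w\rho^{-i\beta u}$ for block diagonal $w$. So it is reduced, and point 2 of the lemma applies to it. Write $\psi^\sigma$ and $\psi_j^\sigma$ for its purifications.

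*Conditioning the output.* Put $c_n=2^{-nD_*-n^{2/3}}$. Let $\Theta_n$ be the spectral projector of $c_n(B^2)^{\otimes n}$ for $[0,1]$, and define the contraction

$$G_n=\sqrt{c_n}\,\Theta_nB^{\otimes n}.$$

By Chebyshev's inequality, $\operatorname{Tr}\sigma^{\otimes n}\Theta_n\to1$. So $c_n^{-1}G_n(\rho^{AR})^{\otimes n}G_n$ differs from $(\sigma^{AR})^{\otimes n}$ by $o(1)$ in trace norm.

By Uhlmann's theorem, $\xi^{\hat A^nR^n}$ and $(\rho^{AR})^{\otimes n}$ have purifications at distance $\sqrt{2\epsilon_n}=o(\sqrt{c_n})$. Apply $G_n/\sqrt{c_n}$ to both. It follows that $z_n:=\operatorname{Tr}\xi G_n^2=(1+o(1))c_n$, and that the state $\zeta=G_n\xi G_n/z_n$ on $\hat A^nA'^n$ satisfies

$$\big\|\mathcal W^{\otimes n}(\zeta)-(\sigma^{AR})^{\otimes n}\big\|_1\to0. \tag{7}$$

*Its single-letter marginal.* Let $\tau_n=\frac1n\sum_i\zeta^{\hat A_iA_i'}$, and pass to a subsequence with $\tau_n\to\tau$. Since $G_n$ is a contraction on $\hat A^n$, we have $\zeta^{A'^n}\le\rho^{\otimes n}/z_n$. Subadditivity and concavity of the entropy then give

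$$nD(\tau_n^{A'}\|\rho)\le D(\zeta^{A'^n}\|\rho^{\otimes n})\le-\log z_n=nD_*+o(n). \tag{8}$$

By (7), $\mathcal W(\tau)=\sigma^{AR}$. In particular $\tau^{\hat A}=\sigma$, so $\tau=\mathcal T(\psi^\sigma)$ for a channel $\mathcal T$ on $A'$. As $\psi^\sigma$ has full Schmidt rank, $\mathcal W\circ\mathcal T=\mathcal W$.

The complex conjugate of $\mathcal T$ is thus a channel as in Definition 4. Since the source is balanced, $\mathcal T$ restricts to a unital channel on every block. Hence $\tau^{A'}=\mathcal T(\sigma)$ is block diagonal and $f_k(\tau^{A'})\ge f_k(\sigma)$. By (8), $D(\tau^{A'}\|\rho)\le D_*$. Uniqueness of the maximizer in (3) forces $\tau^{A'}=\sigma$.

By point 2 of the lemma, $\tau$ is supported on the span of the $\psi_j^\sigma$. It is block diagonal on $A'$, because $\Omega$ is. Therefore $\tau=\sum_jq_j|\psi_j^\sigma\rangle\langle\psi_j^\sigma|$. Subadditivity and concavity of the conditional entropy now yield

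$$S(\hat A^n|A'^n)_\zeta,\ \ S(A'^n|\hat A^n)_\zeta\ \le\ -nS(Q|C)_\sigma+o(n). \tag{9}$$

Let $J^n$ and $\hat J^n$ be the measured block labels of $A'^n$ and $\hat A^n$. The same argument gives $S(\hat J^n|J^n)=o(n)$. With (7) and Fannes' inequality, we obtain

$$S(\hat A^n)_\zeta=nf_1(\sigma)+o(n),\qquad S(J^n)_\zeta\ge nS(C)_\sigma-o(n). \tag{10}$$

*The sum rate.* The map $G_n\mathcal D(\cdot)G_n$ factors as conjugation by $\mathcal D^\dagger(G_n^2)^{1/2}$ followed by a channel. So $\zeta$ is obtained by a channel on $MB_0$ from a state $\kappa^{MB_0A'^n}$ that is block diagonal in $J^n$. Data processing gives

$$S(A'^n|\hat A^n)_\zeta\ge S(A'^n|MB_0)_\kappa\ge S(J^n)_\zeta-\log(|M|K).$$

By (9) and (10), $Q+E\ge f_1(\sigma)$.

*The qubit rate.* Averaging over the $|M|^2$ Weyl operators shows that any positive trace class $\kappa^{MX}$ satisfies

$$\kappa^{MX}\le|M|\,1_M\otimes\kappa^X. \tag{11}$$

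Before decoding, $B_0$ and $A'^n$ are independent. Hence $\xi\le|M|^2\nu\otimes\rho^{\otimes n}$ for some state $\nu$. It follows that $\zeta\le(|M|^2/z_n)\,\nu'\otimes\rho^{\otimes n}$ for some state $\nu'$, and so

$$I(\hat A^n:A'^n)_\zeta+D(\zeta^{A'^n}\|\rho^{\otimes n})\le D(\zeta\|\nu'\otimes\rho^{\otimes n})\le2\log|M|-\log z_n .$$

Since $\tau^{A'}=\sigma$, all members of (8) equal $nD_*+o(n)$. The cost of conditioning therefore cancels. By (9) and (10),

$$2\log|M|\ge I(\hat A^n:A'^n)_\zeta-o(n)\ge2nf_2(\sigma)-o(n).$$

Thus $(E,Q)\in\mathcal R(\sigma)$. ∎

**Remark 10.** In [4] it is asked whether a code that is good for the source is also good for the clean source. The fidelity $F(\Omega^{\otimes n},\xi)$ is at least $g(\Lambda)$. So by point 4, in finite dimension the answer is yes whenever $\epsilon_n=o(1/n)$.

This order is sharp. For the source $r_\theta$ of Sec. III, resample one uniformly chosen letter. The $\chi^2$-divergence of the output from the source is $1/n$ times that of $r_0$ from $r_\theta$, so $\epsilon_n=O(1/n)$. But every string is changed with probability at least $1/2$, so the fidelity for $\Omega$ is at most $1/\sqrt2$.

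## V. Proof of Lemma 9

**1.** Let $V_l$ be Kraus operators of $\Lambda$, and define the seminorm

$$\|X\|_\Lambda=\Big(\sum_l|\operatorname{Tr}V_lX|^2\Big)^{1/2}.$$

For diagonal $X\ge0$ and $|v\rangle=\sum_x\sqrt{X_{xx}}|x\rangle|x\rangle$, we have $\|X\|_\Lambda^2=\langle v|\Lambda(|v\rangle\langle v|)|v\rangle\le(\operatorname{Tr}X)^2$. With $X_j=P_T\rho_j$, the triangle inequality gives

$$g(\Lambda)=\sum_jp_j\|\rho_j\|_\Lambda^2\le\sum_jp_j\|\rho_j\|_\Lambda\le1-p(T)+\sum_{j\in J_T}p_j\|X_j\|_\Lambda. \tag{12}$$

Apply the encoder to the purification of $X_j$, and call the result $\kappa_j^{MB_0A'^n}$. Its marginal on $B_0A'^n$ is $\varphi\otimes X_j$, where $\varphi$ is the decoder's part of the shared state. Thus $\kappa_j\le(\operatorname{Tr}X_j)1$, and by (11) also $\kappa_j\le|M|\,1_M\otimes\varphi\otimes X_j$. These give, respectively,

$$\|X_j\|_\Lambda^2\le\operatorname{Tr}X_j\cdot\operatorname{Tr}[\mathcal D(1)X_j],\qquad
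\|X_j\|_\Lambda^2\le|M|\operatorname{Tr}[\mathcal D(1_M\otimes\varphi)X_j^2].$$

We have $\sum_jp_jX_j^k\le\mu_k1$, $\operatorname{Tr}\mathcal D(1)=|M|K$ and $\operatorname{Tr}\mathcal D(1_M\otimes\varphi)=|M|$. Cauchy–Schwarz in the last sum of (12) now gives both bounds. The second holds for any $\varphi$.

**2.** We use the operators behind Petz's monotone metrics [19]. The identity (14) below is a form, with explicit remainder, of the Schwarz inequality argument for their monotonicity [20].

For bounded self-adjoint $Y$ on $R$ and $t>0$, define the bounded operator

$$X=X_{Y,t}=\frac1{\sqrt t}\int_{\mathbb R}\frac{t^{-iu}}{2\cosh\pi u}\,\rho^{iu}w_Y\rho^{-iu}\,du\ \in\mathfrak A. \tag{13}$$

Since $\int e^{iuz}\,du/\cosh\pi u=1/\cosh(z/2)$, its matrix elements are $(\rho_Y)_{xx'}/(p(x)+tp(x'))$. Thus $\rho X+tX\rho=\rho_Y$. Put

$$H_{Y,t}=(tX^\dagger X+XX^\dagger)\otimes1-(X+X^\dagger)\otimes Y .$$

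For every channel $\Lambda$ on $A$, with Kraus operators $V_l$, we claim

$$\sum_l\Big(t\big\|[X,V_l]\sqrt\rho\big\|_2^2+\big\|[X^\dagger,V_l]\sqrt\rho\big\|_2^2\Big)=\operatorname{Tr}H_{Y,t}\big(\Lambda(\rho^{AR})-\rho^{AR}\big). \tag{14}$$

Indeed, expanding the squares gives absolutely convergent sums, with total

$$\operatorname{Tr}\big[(\Lambda(\rho)+\rho)(tX^\dagger X+XX^\dagger)\big]-2\operatorname{Re}\operatorname{Tr}\big[X^\dagger\Lambda(tX\rho+\rho X)\big].$$

This equals $\operatorname{Tr}H_{Y,t}\Lambda(\rho^{AR})$ plus a constant independent of $\Lambda$. It vanishes for $\Lambda=\mathrm{id}$, which proves (14).

Now let $\tau$ be as in the statement. Since $\tau^{A'}=\rho$, we have $\tau=\Lambda(\psi)$ for a channel $\Lambda$ on $A$. The second hypothesis says that $\Lambda(\rho^{AR})=\rho^{AR}$. As $\sqrt\rho$ has dense range, (14) shows that each $V_l$ commutes with all $X_{Y,t}$.

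By (13) and uniqueness of the Fourier transform in the variable $\ln t$, an operator commuting with all $X_{Y,t}$ commutes with all $\rho^{iu}w_Y\rho^{-iu}$. It therefore lies in the commutant $\mathfrak A'$ and has the form $\sum_jc_jP_j$. Such an operator maps $|\psi\rangle$ into the range of $\Pi$. Hence $\operatorname{Tr}\tau\Pi=1$.

**3.** Write $\Delta=1-\Pi$. We first find bounded self-adjoint operators $H$ on $AR$ and $Z$ on $A'$ with

$$\operatorname{Tr}\rho^{AR}H=\operatorname{Tr}\rho Z=0,\qquad\Delta\le\eta+\mathcal W^\dagger(H)+Z. \tag{15}$$

For a state $\tau^{AA'}$, put

$$d(\tau)=\|\mathcal W(\tau)-\rho^{AR}\|_1+\|\tau^{A'}-\rho\|_1.$$

We claim that there is $\delta>0$ such that $d(\tau)\le\delta$ implies $\operatorname{Tr}\tau\Delta\le\eta$. Otherwise, there are states $\tau_m$ with $d(\tau_m)\to0$ and $\operatorname{Tr}\tau_m\Delta>\eta$. Both marginals of $\tau_m$ converge to $\rho$. For any $\alpha>0$, take a finite-rank projector $P$ with $\operatorname{Tr}\rho P>1-\alpha$. For large $m$, the gentle measurement lemma gives

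$$\|\tau_m-(P\otimes P)\tau_m(P\otimes P)\|_1\le2\sqrt{2\alpha}.$$

So the sequence is totally bounded in trace norm. Any limit point contradicts point 2, which proves the claim.

Consequently $\operatorname{Tr}\tau\Delta\le\eta+d(\tau)/\delta$ for every state $\tau$. In other words,

$$\inf_\tau\ \max_{\|H\|,\|Z\|\le1/\delta}\Big[\operatorname{Tr}H\big(\mathcal W(\tau)-\rho^{AR}\big)+\operatorname{Tr}Z(\tau^{A'}-\rho)-\operatorname{Tr}\tau\Delta\Big]\ge-\eta,$$

with $H$ and $Z$ self-adjoint. The expression is affine in each variable, norm continuous in $\tau$, and weak-\* continuous on the weak-\* compact convex set of pairs $(H,Z)$. By Sion's minimax theorem [21], a single pair works for all $\tau$. Subtracting their expectation values gives (15).

Next put $G=\mathcal W^\dagger(e^{-sH})$. All operators involved are bounded, so (15) and Taylor expansion in norm give

$$Ge^{-2sZ}G=1-2s\big(\mathcal W^\dagger(H)+Z\big)+O(s^2)\le\exp(2\eta s+as^2-2s\Delta)$$

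for some constant $a$ and all $0<s\le1$. Enlarging $a$, we also have $\operatorname{Tr}\rho^{AR}e^{sH}\le e^{as^2}$ and $\operatorname{Tr}\rho\,e^{2sZ}\le e^{as^2}$.

Hölder's inequality gives $F(\rho_1,\rho_2)^2\le\operatorname{Tr}[\rho_1L]\operatorname{Tr}[\rho_2L^{-1}]$ for positive, boundedly invertible $L$. With $L=(e^{sH})^{\otimes n}$, this yields

$$(1-\epsilon)^2\le e^{as^2n}\operatorname{Tr}\xi\,G^{\otimes n}.$$

By Cauchy–Schwarz, and because $\xi^{A'^n}=\rho^{\otimes n}$,

$$
\begin{aligned}
\big(\operatorname{Tr}\xi\,G^{\otimes n}\big)^2
&\le\operatorname{Tr}\big[\xi\,(e^{2sZ})^{\otimes n}\big]\ \operatorname{Tr}\big[\xi\,(Ge^{-2sZ}G)^{\otimes n}\big]\\
&\le e^{(2\eta s+2as^2)n}\operatorname{Tr}\xi\,e^{-2s\Delta_n}.
\end{aligned}
$$

For $s\le s_0:=\min\{1,\eta/(4a)\}$ we obtain

$$(1-\epsilon)^4\le e^{3\eta sn}\operatorname{Tr}\xi\,e^{-2s\Delta_n}\le e^{3\eta sn}\Big(e^{-4\eta sn}+\Pr\nolimits_\xi\{\Delta_n\le2\eta n\}\Big).$$

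**4.** We saw in point 2 that the operators commuting with all $X_{Y,t}$ are exactly those in $\mathfrak A'$. In finite dimension, finitely many pairs $(Y_m,t_m)$ already have this property. The nonnegative quadratic form

$$V\mapsto\sum_mt_m\big\|[X_{Y_m,t_m},V]\sqrt\rho\big\|_2^2$$

thus has kernel $\mathfrak A'$. The form $V\mapsto\|(1-\Pi)V|\psi\rangle\|^2$ vanishes on this kernel, so it is at most a constant multiple of the first form.

Sum over Kraus operators and use (14). We obtain a bounded self-adjoint $H$ on $AR$, shifted so that $\operatorname{Tr}\rho^{AR}H=0$, such that

$$\operatorname{Tr}\tau(1-\Pi)\le\operatorname{Tr}H\,\mathcal W(\tau)$$

for every $\tau$ of the form $\Lambda(\psi)$, that is, for every state with $\tau^{A'}=\rho$. Each $\xi^{\hat A_iA_i'}$ is such a state. Since $1-\Pi^{\otimes n}\le\Delta_n$,

$$1-g(\Lambda)\le\sum_i\operatorname{Tr}H\xi^{\hat A_iR_i}\le2\|H\|\,n\bar\epsilon. \tag{16}$$

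For the other bound, take purifications $u$ of $(\rho^{AR})^{\otimes n}$ and $v$ of $\xi^{\hat A^nR^n}$ with $\|u-v\|^2=2\epsilon$. The operator $\tilde H=\sum_iH_i$ satisfies $\langle u|\tilde H|u\rangle=0$ and, by independence, $\|\tilde Hu\|\le\sqrt n\,\|H\|$. The middle term of (16) is therefore

$$\langle v|\tilde H|v\rangle=2\operatorname{Re}\langle v-u|\tilde H|u\rangle+\langle v-u|\tilde H|v-u\rangle\le\|H\|\big(2\sqrt{2n\epsilon}+2n\epsilon\big).$$

This is at most $5\|H\|\sqrt{n\epsilon}$ if $n\epsilon\le1$. If $n\epsilon>1$, the bound is trivial for $c\ge1$. So $c=\max\{1,5\|H\|\}$ works. ∎

## VI. Discussion

The rate region of [4] and the exponential strong converse of [6] hold for every memoryless source on separable Hilbert spaces. In finite dimension, the error exponent per letter is the relative entropy distance from $\rho$ to the states that the given resources cannot transmit. It depends only on $p$ and the spectra of the $\rho_j$.

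The block exponent agrees with this for balanced sources, but in general it is not a function of these data. The example $r_\theta$ and its clean version, which is balanced, have the same blocks and the same probabilities. Yet their block exponents differ by a factor approaching two, because the decoder for $r_\theta$ can manufacture correctly correlated rare strings from typical ones. We have not determined the exact block exponent of unbalanced sources.

Error exponents in infinite dimension also remain open, and point 4 of Lemma 9 can fail there. Take a classical source containing pairs of equiprobable letters whose conditional distributions on $R$ are distinct but arbitrarily close. Exchanging the letters of one pair makes $\bar\epsilon/(1-g)$ arbitrarily small, already at $n=1$. This is why (15) contains the slack $\eta$. Since (15) comes from a compactness argument, the exponent $\gamma$ in Theorem 2 is not explicit.
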